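# The exact capacity of a dilute balanced network for storing prescribed firing rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurons that hold a working memory fire irregularly, and their irregularity is noise for every neuron they project to. How many memories can a network store under these conditions if its synapses are chosen in the best possible way? We answer this question for the standard model of the balanced state: binary neurons, updated at random times, each with $K$ excitatory and $K$ inhibitory inputs chosen at random. The number of neurons tends to infinity before $K$ does. A memory prescribes a firing rate $\xi$ for every neuron, drawn independently from a distribution on finitely many values in $(0,1)$. We prove that the capacity is $(\alpha_{\max}+o(1))K$ memories, where

$$\frac1{\alpha_{\max}}=1+\langle\xi(1-\xi)\rangle\,\frac{\operatorname{Var}\Phi^{-1}(\xi)}{\operatorname{Var}\xi}$$

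and $\Phi$ is the Gaussian distribution function. Above this load, no weights obeying Dale's law and no monotone gain functions can hold the prescribed rates for even one time constant. Below it, a balanced network of noiseless threshold neurons holds every memory at all times and fires irregularly. For almost every rate distribution, whatever its coding level, these states attract nearby noisy cues that preserve the balance. Under one further explicit inequality, the cues may also be contaminated by any fixed number of other memories.

---

An attractor model of working memory has to account for two things. It must store many patterns, and it must retrieve them in the irregular firing regime seen during delay activity [2]. The balanced state of van Vreeswijk and Sompolinsky [3] explains where irregularity comes from, and several studies have embedded memories in excitatory–inhibitory networks [4–7].

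Our starting point is the work of Roudi and Latham [1]. Using mean field theory and simulations, they found that a Hebbian balanced network stores a number of memories proportional to the number of connections per neuron. They left the constant of proportionality open. It was about 0.01 in their simulations, and they doubted that it could exceed about 0.1 in their class of networks. They also found that sparse coding brought little gain, and that irregular firing at low rates required a large coding level. These findings concern one learning rule. Which of them are forced by irregular firing itself?

Optimal weights are usually studied by Gardner's method [8]. It has been extended to sign-constrained weights [9], to graded patterns [10–13], to robustness against a given level of noise [14], and to weights adapted to the errors made in retrieving binary patterns [15]. Balanced rate networks have also been optimized numerically [16]. The results closest to ours are replica calculations for noiseless rate units. Schönsberg, Roudi and Treves [12] found the capacity at a given gain, and suggested that graded patterns might cure the low capacity of [1]. Cohen and Lengyel [13] computed the smallest weights that store graded patterns, and found that the resulting fixed points lose stability before capacity is reached. In both studies the gain function is given in advance. In a balanced network the effective gain is set by the network's own fluctuations, and so depends on the weights being optimized. Rigorous limit theorems for balanced networks exist [17], but to our knowledge none determines a storage capacity.

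Here we find the optimal capacity exactly, for dilute networks of binary neurons and memories with prescribed rates. We first show that no network exceeds a load that depends only on the distribution of those rates. We then show that balanced networks reach every smaller load, and we give conditions under which their memory states are attractors. Proofs are in the appendices.

## 1 Model

### 1.1 Connectivity and dynamics

There are $N$ excitatory ($E$) and $N$ inhibitory ($I$) neurons. Each neuron draws $K$ inputs from each population, independently and uniformly. Write $j(i,k)$ for the $k$th input of neuron $i$, and $J_{ik}$ for its weight. Dale's law requires $J_{ik}\ge0$ for excitatory inputs and $J_{ik}\le0$ for inhibitory ones.

Neuron $i$ has a state $x_i\in\{0,1\}$, which is updated at the times of its own Poisson process of rate one. At an update it becomes active with probability

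$$F_i\Big(\sum_kJ_{ik}\,x_{j(i,k)}\Big).\tag{1}$$

The gain function $F_i:\mathbb R\to[0,1]$ is any nondecreasing function. It includes the threshold, any constant external input, and any intrinsic noise. A step function gives the neuron of [3].

A *cue* is a vector $\nu(0)\in[0,1]^{2N}$: neuron $i$ starts active with probability $\nu_i(0)$, independently of the others. Deterministic initial states are a special case. The firing rate $\nu_i(t)$ is the probability that $x_i(t)=1$, with the network and cue held fixed.

We always let $N\to\infty$ first and then take $K$ large, as in [3,18].

### 1.2 Memories

There are $p=\lfloor\alpha K\rfloor$ memories, where $\alpha>0$ is the load. Memory $\mu$ assigns a target rate $\xi_i^\mu$ to every neuron. The targets are independent samples from a distribution $\rho$ on finitely many points of $(0,1)$, at least two of them. The retrieval error is

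$$\Delta^\mu(t)=\frac1{2N}\sum_i|\nu_i(t)-\xi_i^\mu| .$$

Angle brackets denote averages over $\rho$, and a hat denotes a deviation from the mean, as in $\hat\xi=\xi-\langle\xi\rangle$. Define

$$z=\Phi^{-1}(\xi),\qquad \phi=\Phi'(z),\qquad v=\langle\xi(1-\xi)\rangle,\qquad \gamma=\frac{\operatorname{Var}\xi}{v},\qquad \Lambda=\frac{\operatorname{Var}z}{\operatorname{Var}\xi},$$

and

$$\alpha_{\max}=\frac1{1+v\Lambda}.\tag{2}$$

## 2 Network equilibria

### 2.1 Signal and self-generated noise

We begin with a heuristic account of Eq. (2). Consider a threshold neuron with weight vector $w$. Because its inputs fire irregularly, their weighted sum fluctuates with variance $\sigma^2=v\|w\|^2$. To fire at rate $\xi^\mu$, the neuron needs a mean input $\sigma z^\mu$ relative to threshold. These are $p$ linear equations for $2K$ weights, about half of which Dale's law forces to zero. The smallest solution has

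$$\|w\|^2\approx\frac{\alpha}{1-\alpha}\,\Lambda\sigma^2$$

(compare [11,13]). Since $\sigma^2$ is itself $v\|w\|^2$, the size of the weights cancels. What remains is $v\Lambda\alpha/(1-\alpha)\le1$, which is $\alpha\le\alpha_{\max}$.

### 2.2 No network does better

This argument leaves a network several ways out. It could use other gain functions, or a few very strong synapses. It could give up a small fraction of its neurons and use them as hidden units. Most seriously, balanced connections amplify by a factor of order $\sqrt K$, so tiny departures from the target rates could carry a large signal. None of these helps.

**Theorem 1.** *Let $\alpha>\alpha_{\max}$. There is an $\varepsilon>0$, depending only on $\alpha$ and $\rho$, such that the following holds for every sufficiently large $K$ and every fixed $t_0\ge0$. With probability tending to one as $N\to\infty$,*

$$\frac1p\sum_\mu\int_{t_0}^{t_0+1}\Delta^\mu(t)\,dt\ \ge\ \varepsilon$$

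*simultaneously for all weights obeying Dale's law, all nondecreasing gain functions, and all choices of one cue per memory.*

The weights, gains and cues may depend in any way on the wiring and the patterns. The proof is in Appendix II.

### 2.3 A balanced network does as well

Stability involves three loop gains. With $\beta=\langle\hat z\hat\xi\rangle/\operatorname{Var}\xi$, they are

$$\lambda_0=\beta\langle\phi\rangle,\qquad \lambda_1=\frac{\big\langle\phi\,\hat\xi\,(z-\langle\phi z\rangle/\langle\phi\rangle)\big\rangle}{\operatorname{Var}\xi},\qquad \lambda_b=\frac{\beta\,\Phi'(\Phi^{-1}\langle\xi\rangle)}{\sqrt{1+\gamma}}.$$

They describe the memories that are not being retrieved, the one that is, and the background state. Each has a counterpart in [1].

Call $\rho$ *generic* if neither of the following numbers vanishes:

$$D_1=\langle\phi\hat z\rangle+\gamma\langle\phi z\rangle,\qquad D_2=\frac{(1+\gamma)\langle\phi\hat\xi\rangle}{\langle\phi\rangle\operatorname{Var}\xi}-\frac{1-2\langle\xi\rangle}{2v}.$$

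For fixed probabilities, almost every choice of the rate values is generic (Appendix IV).

We use three terms for cues to memory $\mu$.

- A cue has *order $d$* if $\nu_i(0)$ is a fixed function of the neuron's population, its targets in $\mu$ and in $d-1$ other specified memories, and independent noise. This covers noisy cues, partial cues and mixtures.
- It is *$\varepsilon_0$-close* if the root mean square of $\nu_i(0)-\xi_i^\mu$ is at most $\varepsilon_0$.
- It is *$\varepsilon_0$-balanced* if $|\sum_RW_{QR}\,n_R|\le\varepsilon_0$ for $Q=E,I$. Here $n_R$ is the mean of $\nu_i(0)-\xi_i^\mu$ in population $R$, and $W_{QR}$ is the total weight from $R$ onto a neuron of $Q$. In our construction this total is the same for all neurons of $Q$.

**Theorem 2.** *Let $\alpha<\alpha_{\max}$, and suppose that $\rho$ is generic or that $(1+\gamma)\lambda_1<1$. For all large $K$ there is a randomized rule that sets the weights onto each neuron from its targets and those of its inputs, and that has the following properties with step function gains. Averages over neurons are limits in probability as $N\to\infty$. The positive constants $\varepsilon_0,c,C$ do not depend on $K$, and $\varepsilon_K\to0$. None of them depends on $\mu$ or on time.*

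*(a) Balance. The weights obey Dale's law. The total excitatory and total inhibitory weights onto each neuron are both of order $\sqrt K$. The sum of squared weights is bounded, and the largest weight tends to zero.*

*(b) Retrieval. If the cue is $\xi^\mu$, then $\Delta^\mu(t)\le\varepsilon_K$ for all $t\ge0$. Next let $d=1$, or let $\lambda_0<1$ and $d$ be any fixed positive integer. For every $\varepsilon_0$-close, $\varepsilon_0$-balanced cue of order $d$,*

$$\Delta^\mu(t)\le Ce^{-ct}+\varepsilon_K\qquad\text{for all }t\ge0 .$$

*Here the constants and $\varepsilon_K$ may depend on $d$.*

*(c) Irregular firing. If the cue is $\xi^\mu$, the average over neurons of $|\operatorname{Cov}(x_i(s),x_i(t))|$ is at most $Ce^{-c|t-s|}+\varepsilon_K$ for all $s,t\ge0$.*

*(d) Background state. If $(1+\gamma)\lambda_1<1$, the cues in (b) need not be balanced. If also $\lambda_b<1$, then (b) holds with the uniform state $\nu_i=\langle\xi\rangle$ in place of $\xi^\mu$.*

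Part (c) shows that the variability is not frozen in. Neurons keep switching and forget their past states, so the target rates also appear as time averages in a single trial. The proof occupies Appendices III–V.

### 2.4 Storage capacity

Call a load *achievable* if, for every $\varepsilon>0$ and all large $K$, there are Dale weights, gains and cues with the following property: for every $T$, with probability tending to one, $\Delta^\mu(t)\le\varepsilon$ for all $\mu$ and all $t\le T$.

**Corollary.** *For every $\rho$ as in Section 1.2, the supremum of the achievable loads is $\alpha_{\max}$.*

*Proof.* Theorem 1 excludes larger loads. Given $\alpha<\alpha_{\max}$, move the rate values by less than $\varepsilon/2$ so that $\rho$ becomes generic and $\alpha_{\max}$ still exceeds $\alpha$. Then apply Theorem 2(b). Rates are 1-Lipschitz in time, so the convergence is uniform on $[0,T]$. ∎

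### 2.5 An example: foreground and background rates

Let a fraction $a$ of the neurons have target $\nu_f$ and the rest $\nu_b$, so that $a$ is the coding level. Then

$$\frac1{\alpha_{\max}}=1+\big[a\nu_f(1-\nu_f)+(1-a)\nu_b(1-\nu_b)\big]\left(\frac{\Phi^{-1}(\nu_f)-\Phi^{-1}(\nu_b)}{\nu_f-\nu_b}\right)^2 .$$

Take $\nu_b=0.02$ and $\nu_f=0.2$. With a 10 ms time constant these correspond roughly to 2 Hz and 20 Hz.

| $a$ | $\alpha_{\max}$ | $\lambda_0$ | $(1+\gamma)\lambda_1$ |
|---|---|---|---|
| 0.3 | 0.26 | 0.79 | 0.86 |
| 0.1 | 0.40 | 0.48 | 1.39 |
| 0.01 | 0.51 | 0.34 | 1.83 |

All three distributions are generic. The first also has $\lambda_b\approx0.9$, so every part of Theorem 2 applies to it. As $a\to0$ the capacity tends to about $0.53$.

## 3 Discussion

### 3.1 What irregular firing costs

The term $v\Lambda$ in Eq. (2) is the cost of irregularity. The ceiling $\alpha_{\max}<1$ has a different origin: each prescribed rate is an equation, whether or not there is noise. The example shows that irregular firing, low rates and Dale's law together do not force a capacity as small as 0.01, or even 0.1. The numerical comparison with [1] is only indicative, since those simulations used integrate-and-fire neurons. On the other hand, the absence of a $1/a$ gain survives optimization. With fixed, prescribed foreground and background rates, no learning rule produces one.

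### 3.2 The role of the coding level

In [1,6], a low-rate memory is stabilized by feedback that holds the mean rate fixed. In our model that mechanism works when $(1+\gamma)\lambda_1<1$, which fails for small $a$ in the example. Theorem 2 uses a second mechanism. The mean connectivity has rank one at order $\sqrt K$, so only one combination of the excitatory and inhibitory rates is held fixed. The remaining freedom stabilizes the memory at no cost in capacity. Singular balanced connectivity has been used before to build line attractors [19].

Thus local stability requires no minimum coding level. The second mechanism does require tuned mean couplings, and its basins of attraction may be very small. We have not shown that it can coexist with a uniform background state.

### 3.3 What is not covered

Our results concern accurate retrieval of the prescribed rates. Retrieving a distorted version of a pattern is a different task, and can have a higher capacity [12]. We have not bounded the lifetime of a memory at finite $N$, or treated cues that exploit the wiring in Theorem 2. Our weights come from an existence argument, and we do not claim that Hebbian plasticity can find them. Finally, the two populations share one rate distribution, and the neurons are binary.

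## Appendix I: Rate equations and other tools

$\operatorname{Av}$ denotes an average over the indicated indices, $Z$ is a standard Gaussian variable, and $\psi(x)=x^2/(1+x^2)$. When we study a single neuron, it has index $0$, its inputs are $k=1,\dots,2K$, and its weights are $w_k$. We write

$$h_\mu(w)=\sum_kw_k\hat\xi_k^\mu .$$

Besides standard concentration inequalities and central limit theorems, we use four known facts.

**(F1)** A $p\times2K$ matrix with independent, centered, uniformly sub-Gaussian columns has operator norm at most $C\sqrt K$ with probability at least $1-e^{-K}$. Its squared norm has mean $O(K)$ [20]. This covers columns with bounded independent entries. By negative association [21], it also covers uniformly random rearrangements of a bounded vector with zero sum.

**(F2)** (Gaussian min–max theorem [22].) Let the matrix $G$ and the vectors $\mathbf g,\mathbf g'$ have independent standard Gaussian entries. For a compact set $\mathcal U$ and a fixed vector $y$, put

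$$\Omega=\min_{w\in\mathcal U}\|Gw-y\|,\qquad \Omega'=\min_{w\in\mathcal U}\Big[\big\|\,\|w\|\mathbf g-y\big\|-\mathbf g'\cdot w\Big]^+ .$$

Then $P(\Omega<t)\le2P(\Omega'\le t)$. If $\mathcal U$ is convex, also $P(\Omega>t)\le2P(\Omega'\ge t)$.

**(F3)** For any probability measure on $\mathbb R^n$, the indicators of half-spaces have an $\eta$-net in $L^1$ consisting of at most $(C/\eta)^{n+1}$ of them. The same holds for any subclass [23].

**(F4)** (Kolmogorov–Rogozin [24].) Let the $x_k$ be independent Bernoulli variables. Suppose at least $n$ of them have $|w_k|\ge\omega$ and mean in the support of $\rho$. Then $\sum w_kx_k$ lies in any given interval of length $\ell$ with probability at most $C(\ell+\omega)/(\omega\sqrt n)$.

Let $f_i(\nu)$ be the mean of (1) when the inputs are independent Bernoulli variables with means $\nu_{j(i,k)}$. The next lemma is the usual dilution argument [18].

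**Lemma 1.** *Fix $K$ and $T$. With probability tending to one, all but $o(N)$ neurons have distinct inputs and satisfy*

$$\dot\nu_i=-\nu_i+f_i(\nu)+o(1),\qquad t\le T,\tag{I-1}$$

*uniformly over weights, gains and cues. For rules and cues as in Theorem 2, averages over neurons converge to expectations at the root of the infinite input tree. On that tree the inputs to a neuron are independent processes, and (I-1) is exact.*

*Proof.* A neuron $D$ steps upstream can matter by time $T$ only through a time-ordered chain of $D$ updates. Such a chain exists with probability at most $(2KT)^D/D!$, whatever the weights. For fixed $D$, all but $o(N)$ neurons have upstream neighborhoods of depth $D+1$ that are trees. Distinct branches of a tree use independent randomness. Two typical neurons have disjoint neighborhoods, which gives the law of large numbers. Let $N\to\infty$ and then $D\to\infty$. ∎

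We also need a version of Lindeberg's replacement principle; see [25] for closely related results.

**Lemma 2.** *Let $A_{\mu k}$ be independent, centered, uniformly bounded vectors of fixed dimension. For fixed $L$, let $\mathcal U\subset[-L/\sqrt K,L/\sqrt K]^{2K}$ be compact and nonempty. Put*

$$H(w)=\Theta\Big(\operatorname{Av}_\mu\psi_\mu\big(\textstyle\sum_kw_kA_{\mu k}\big)\Big),$$

*where $\Theta$ and the vector-valued functions $\psi_\mu$ have uniformly bounded derivatives of orders one to three. Replacing the $A_{\mu k}$ by centered Gaussians with the same covariances changes $E\min_{\mathcal U}H$ by $o(1)$, uniformly in $\mathcal U$ and the $\psi_\mu$.*

*Proof.* By (F1), the Lipschitz constant of $H$ has bounded mean. The set $\mathcal U$ has an $\eta$-net of size $e^{C_\eta K}$. Replace the minimum by $-(Bp)^{-1}\log\sum e^{-BpH(w)}$, summed over the net. The expected error is $O(\eta+C_\eta/B)$.

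A derivative of $H$ of order $j\le3$ in one $A_{\mu k}$ is $O(K^{-j/2}/p)$. Third derivatives of the smoothed minimum are therefore $O(B^2K^{-3/2}/p)$. Replace the $2Kp$ vectors one at a time. By Taylor's theorem, the mean changes by $O(B^2K^{-1/2})$ in total. Let $K\to\infty$, then $B\to\infty$, then $\eta\to0$. ∎

## Appendix II: The upper bound

Throughout this appendix $\alpha>\alpha_{\max}$. We prove three successively more general statements about one neuron and then pass to the network. Let $\mathcal W_L$ be the set of Dale weights with $v\|w\|^2\le1$ and $|w_k|\le L/\sqrt K$. It is essential that the constants in Lemmas 3 and 4 do not depend on $L$. Let $\rho_{\min}$ be the smallest atom probability, and put $M_0^2=\operatorname{Var}z/\rho_{\min}$.

**Lemma 3.** *There are $c_1,c_2>0$ with the following property. For every $L$, all large $K$, and every fixed $y$ with $\operatorname{Av}_\mu\min(y_\mu^2,M_0^2)\ge\operatorname{Var}z-c_1$,*

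$$P\Big(\min_{w\in\mathcal W_L}\operatorname{Av}_\mu\psi(h_\mu(w)-y_\mu)\le c_1\Big)\le e^{-c_2K}.$$

*Proof.* First replace the $\hat\xi_k^\mu$ by Gaussians of the same variance. Suppose the minimum is at most $3c_1$, with $c_1$ small compared to $\eta^3$. Then some $w$ has $|h_\mu-y_\mu|\le\eta$ on a set of at least $(1-\eta)p$ memories.

Fix such a set and apply (F2) to those rows. Put $t=\|w\|\sqrt{\operatorname{Var}\xi}$, so that $t^2\le\gamma$. The entries of $\mathbf g'$ whose signs are allowed by Dale's law have squared norm close to $K$. Hence, outside an event of probability $e^{-c(\eta')K}$, the auxiliary objective is at least

$$\sqrt K\Big[(1-\eta')\sqrt{\alpha\big((1-\eta)t^2+\operatorname{Var}z-c_1-\eta M_0^2\big)}-(1+\eta')t\Big].$$

The condition $\alpha>\alpha_{\max}$ says that $\alpha(t^2+\operatorname{Var}z)>t^2$ for all $t^2\le\gamma$. We can therefore choose $\eta'$, then $\eta$, then $c_1$, so that the display exceeds $2\eta\sqrt p$ and there are fewer than $e^{c(\eta')K/2}$ sets of rows. So the Gaussian minimum exceeds $3c_1$ with probability tending to one.

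By Lemma 2, the original minimum has mean at least $2c_1$ for large $K$. Resampling one memory changes it by at most $1/p$. McDiarmid's inequality finishes the proof. ∎

Let $\mathcal G$ be the class of functions $\Gamma(h)=E\,F(h+Z)$, with $F$ nondecreasing and valued in $[0,1]$. It is closed under shifts and averages, and its members are 1-Lipschitz. We need two further properties.

- $\Phi^{-1}\circ\Gamma$ is 1-Lipschitz. This is the Neyman–Pearson lemma for two shifted Gaussians.
- If $\Gamma(M)-\Gamma(-M)\ge D>0$, then $\Gamma'\ge b(M,D)>0$ on $[-M,M]$. Indeed, $\Gamma'(h)=\int\Phi'(h-x)\,dF(x)$, and $dF$ gives mass at least $D/2$ to a bounded interval that depends only on $M$ and $D$.

**Lemma 4.** *There is a $c_0>0$ such that, for every $L$, all large $K$, and all fixed $\Gamma_1,\dots,\Gamma_p\in\mathcal G$,*

$$P\Big(\min_{w\in\mathcal W_L}\operatorname{Av}_\mu|\Gamma_\mu(h_\mu(w))-\xi_0^\mu|\le c_0\Big)\le e^{-c_0K}.$$

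*Proof.* By (F1) we may assume that $\operatorname{Av}_\mu h_\mu^2\le C_1$ on $\mathcal W_L$. We will take $M$ large, then $\eta$ small, then $c_0$ small.

Call $\mu$ *regular* if, for each rate value $\xi$, there is a $y_\mu(\xi)\in[-M,M]$ with $|\Gamma_\mu(y_\mu(\xi))-\xi|\le\eta$. For other $\mu$ put $y_\mu(\xi)=\Phi^{-1}(\xi)$. The first property gives $\operatorname{Var}y_\mu(\xi)\ge\operatorname{Var}z-O(\eta)$. By the choice of $M_0$, the same lower bound holds for $\langle\min(y_\mu(\xi)^2,M_0^2)\rangle$. By Hoeffding's inequality, the vector $y_\mu=y_\mu(\xi_0^\mu)$ meets the hypothesis of Lemma 3 except with exponentially small probability. It is independent of the inputs.

Suppose $w$ has error at most $c_0$. Then all but a fraction $\theta=C_1/M^2+c_0/\eta$ of the memories satisfy

$$|h_\mu|\le M,\qquad|\Gamma_\mu(h_\mu)-\xi_0^\mu|\le\eta.\tag{II-1}$$

Each irregular memory independently has probability at least $\rho_{\min}$ of a target that makes (II-1) impossible. So either the event is exponentially unlikely, or the fraction of irregular memories is at most $2\theta/\rho_{\min}$.

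For a regular memory satisfying (II-1), the second property gives $|h_\mu-y_\mu|\le2\eta/b(M,D)$, where $D$ is half the range of the rate values. Thus

$$\operatorname{Av}_\mu\psi(h_\mu-y_\mu)\le\theta+2\theta/\rho_{\min}+\big(2\eta/b(M,D)\big)^2<c_1 .$$

By Lemma 3 this is exponentially unlikely. Decrease $c_0$ if necessary. ∎

We now allow arbitrary weights and gains, and inputs that sometimes miss their targets. Suppose input $k$ carries, besides its targets, numbers $\nu_k^{\mu l}\in\{0,\xi_k^\mu,1\}$ for $l=1,\dots,q$. An entry equal to $0$ or $1$ is *clamped*. The clamping may depend arbitrarily on that input's own targets. The data of different inputs are independent of each other and of $\xi_0$.

**Lemma 5.** *For every $q$ there is an $\varepsilon_1>0$ such that, for large $K$, the following event has probability at most $e^{-c_0K/4}$: at most a fraction $\varepsilon_1$ of the entries are clamped, and some Dale weights and nondecreasing gain achieve*

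$$\operatorname{Av}_\mu\big|\operatorname{Av}_lf_0(\nu^{\mu l})-\xi_0^\mu\big|\le c_0/2 .$$

*Proof.* We take, in order, $\eta$ small, $M$ large, $s$ small, $L$ large and $\varepsilon_1$ small. Errors are averaged over $\mu$ and $l$, and will total less than $c_0/2$. We assume the bound (F1) for the matrices with entries $\hat\xi_k^\mu$ and $\xi_k^\mu(1-\xi_k^\mu)-v$. We may also assume that no weight is zero. Indeed, the input takes finitely many values, so we can make $F$ constant near each of them and then perturb the weights.

*Step 1: inserting Gaussian noise.* We separate large and small weights, as is common for threshold functions [26]. Let $S$ index the $\lceil sK\rceil$ largest magnitudes, let $\omega$ be the smallest of these, and let $T$ index the rest. Rescale $w$ and the argument of $F$ so that

$$\max\big(\omega\sqrt K/L,\ \sqrt v\,\|w_T\|\big)=1 .$$

Then $w_T\in\mathcal W_L$. Up to a constant, which we absorb into $F$, the input from $T$ under $\nu^{\mu l}$ is

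$$h_\mu(w_T)+b_{\mu l}+\text{noise},\qquad b_{\mu l}=\sum_{k\in T}w_k(\nu_k^{\mu l}-\xi_k^\mu).$$

The noise is centered, with variance $\sigma^2_{\mu l}\le1/(4v)$. We claim that it can be replaced by $Z$ with small error.

If $v\|w_T\|^2=1$, then (F1) gives $\operatorname{Av}|\sigma_{\mu l}^2-1|\le CL/\sqrt K+L^2\varepsilon_1$. The claim follows from the Berry–Esseen theorem, because $F$ is monotone and bounded.

Otherwise $\omega=L/\sqrt K$. For all but a fraction $4\varepsilon_1/s$ of the pairs $(\mu,l)$, at least half of $S$ is unclamped. For those pairs, (F4) applied to the input from $S$ bounds the error by $C/(L\sqrt s)$.

*Step 2: compressing the rate errors.* We use Maurey's sampling argument [27]. Put each $k\in T$ in a set $S'$ independently with probability $s|w_k|\sqrt K/L\le s$, and define

$$b'_{\mu l}=\frac{L}{s\sqrt K}\sum_{k\in S'}\operatorname{sign}(w_k)\,(\nu_k^{\mu l}-\xi_k^\mu).$$

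This is an unbiased estimate of $b_{\mu l}$. The means of $\operatorname{Av}(b-b')^2$, $|S'|$ and $\|w_{S'}\|^2$ are at most $2L^2\varepsilon_1/s$, $2sK$ and $s/v$. Choose an $S'$ for which each is at most four times its bound.

Let $u$ be the restriction of $w$ to $T\setminus S'$. By (F1), $\operatorname{Av}_\mu(h_\mu(w_T)-h_\mu(u))^2\le Cs$. So, with small error, $\operatorname{Av}_lf_0(\nu^{\mu l})$ equals $\Gamma_\mu(h_\mu(u))$, where

$$\Gamma_\mu(h)=\operatorname{Av}_l\,E_{\nu^{\mu l}}F\Big(\sum_{k\in S}w_kx_k+b'_{\mu l}+h+Z\Big).$$

Each $\Gamma_\mu$ belongs to $\mathcal G$.

*Step 3: counting.* Fix $S$ and $S'$, and condition on the data of those inputs. This fixes $b'$, since the signs are given by Dale's law. The array $(\Gamma_\mu)$ now depends only on $w_S$ and $F$.

Approximate $F$ uniformly within $\eta$ by an average of $\lceil1/\eta\rceil$ indicators of half-lines. Apply (F3), with precision $\eta^2/M$, to the law of $(x_S,\,b'_{\mu l}+h+Z)$. Here $\mu$ and $l$ are uniform, and $h$ is uniform on a grid of spacing $\eta$ in $[-M,M]$. We obtain a list of at most $\exp(C_{\eta,M}(sK+1))$ arrays in $\mathcal G^p$. Every possible $(\Gamma_\mu)$ is within $O(\eta)$ of a listed array in the distance $\operatorname{Av}_\mu\sup_{|h|\le M}|\cdot|$. Memories with $|h_\mu(u)|>M$ add an error of at most $C_1/M^2$.

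Hence some listed array, and some $u\in\mathcal W_L$ vanishing on $S\cup S'$, have error at most $c_0$. The list is independent of $\xi_0$ and of the remaining inputs, so Lemma 4 applies to each array on it. There are $\exp(O(s\log(1/s))K)$ choices of $S$ and $S'$. For small $s$, a union bound proves the lemma. ∎

**Proof of Theorem 1.** Suppose some network has average error less than $\varepsilon$, and let $\nu^\mu(t)$ be its rates after cue $\mu$. Let $\pi(t)=6(t-t_0)(t_0+1-t)$, a probability density on $[t_0,t_0+1]$. Multiplying (I-1) by $\pi$ and integrating by parts gives

$$\Big|\int\pi(t)f_i(\nu^\mu(t))\,dt-\xi_i^\mu\Big|\le8\int_{t_0}^{t_0+1}|\nu_i^\mu(t)-\xi_i^\mu|\,dt+o(1).$$

Draw times $t_1,\dots,t_q$ independently from $\pi$. Round each $\nu_j^\mu(t_l)$, independently and without bias, to one of the two adjacent points of $\{0,\xi_j^\mu,1\}$. Call the result $\nu_j^{\mu l}$. The expected fraction of clamped entries is $O(\varepsilon)$. For a neuron with distinct inputs, $f_i$ is affine in each rate, so rounding preserves its mean. Therefore

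$$E\operatorname{Av}_{i,\mu}\big|\operatorname{Av}_lf_i(\nu^{\mu l})-\xi_i^\mu\big|\le8\varepsilon+q^{-1/2}+o(1).$$

Choose a realization in which this error and the clamped fraction are at most three times their bounds.

With probability tending to one, the mean square out-degree is at most $8K^2$. By Cauchy–Schwarz, the clamped fraction among a neuron's inputs is then $O(\sqrt\varepsilon)$ on average. Take $q$ large and then $\varepsilon$ small. By Markov's inequality, at least $N$ neurons experience the event of Lemma 5.

It remains to show that no clamping can have this effect. Condition on the patterns. With probability tending to one, the empirical law of the target vectors in each population is pointwise at most $(1+1/K)\rho^{\otimes p}$. Fix a clamping of the whole network. The events at different neurons are now independent, because neurons choose their inputs independently. By Lemma 5, their probabilities average at most $(1+1/K)^{2K+1}e^{-c_0K/4}$. So $N$ of them occur with probability at most $(Ce^{-c_0K/4})^N$.

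The number of clampings with clamped fraction $O(\varepsilon)$ is at most $\exp(Cq\varepsilon\log(1/\varepsilon)KN)$. For small $\varepsilon$ and large $K$, the union bound tends to zero as $N\to\infty$. ∎

## Appendix III: Constructing the weights

From now on $\alpha<\alpha_{\max}$.

**Lemma 6.** *There is a nonempty open interval $\mathcal J\subset(0,\infty)$ with the following property. Let $J_E,J_I$ converge to points of $\mathcal J$ as $K\to\infty$. Then a neuron can choose Dale weights with*

$$\sum_{k\in R}|w_k|=J_R\sqrt K,\qquad\|w\|\le C,\qquad\max_k|w_k|=o(1),$$

*such that, in probability,*

$$\sum_{k\in R}w_k^2\to\frac1{2v},\tag{III-1}$$

$$\operatorname{Av}_\mu\psi(h_\mu(w)-\hat z_0^\mu)\to0,\tag{III-2}$$

$$\operatorname{Av}_\mu\,\chi(\xi_0^\mu)\sum_{k\in R}w_k\,g(\xi_k^\mu)\to\frac{\langle\chi\hat z\rangle\langle g\hat\xi\rangle}{2\operatorname{Var}\xi}.\tag{III-3}$$

*Here $R=E,I$, and $\chi,g$ are any fixed functions with $\langle g\rangle=0$.*

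*Proof.* Take an orthonormal basis $g_a$ of the centered functions, with $g_1=\hat\xi/\sqrt{\operatorname{Var}\xi}$. Condition on $\xi_0$, whose empirical frequencies we may assume converge to $\rho$. We first replace the numbers $g_a(\xi_k^\mu)$ by independent standard Gaussians $A^a_{\mu k}$.

Let $e_b$ be an orthonormal basis of the space of vectors $(\chi(\xi_0^\mu))_\mu$, with $e_1$ in the direction of $(\hat z_0^\mu)_\mu$. Put $\zeta_k^{ab}=\sum_\mu A^a_{\mu k}e_b^\mu$. Let $G$ be the part of $A^1$ orthogonal to this space. It is a standard Gaussian matrix with $p-O(1)$ rows, independent of $\zeta$. Condition (III-3) becomes

$$K^{-1/2}\sum_{k\in R}w_k\zeta_k^{ab}\to\tfrac12\sqrt{\alpha\Lambda}\;\mathbf 1\{a=b=1\}.\tag{III-4}$$

Given this, (III-2) follows from $\|Gw\|=o(\sqrt K)$.

*Reserved inputs.* Put $\tau^2=\alpha(\Lambda+1/v)$ and choose $\theta\in(\alpha/\alpha_{\max},1)$. Then $\varrho=1/v-\tau^2/\theta$ is positive. Let $J_0=\tau/\sqrt{2\pi}$ and

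$$\mathcal J=\big(J_0,\ J_0+\sqrt{\varrho(1-\theta)/2}\,\big).$$

Call $\lfloor\theta K\rfloor$ inputs of each type *free*. Among the other inputs of type $R$, give $\lfloor2(J_R-J_0)^2K/\varrho\rfloor$ the magnitude $\varrho/(2(J_R-J_0)\sqrt K)$, and give the rest zero. Asymptotically these fixed weights have total magnitude $(J_R-J_0)\sqrt K$ and squared norm $\varrho/2$.

Fix a small $\eta$ and a large $L$. Let $\mathcal U$ consist of the Dale vectors with these fixed entries that satisfy the following:

- $|w_k|\le L/\sqrt K$;
- $\sum_{k\in R}w_k^2\le1/(2v)+\eta$;
- $K^{-1/2}\sum_{k\in R}|w_k|$ is within $\eta$ of $J_R$;
- (III-4) holds within $\eta$.

This set is compact, convex and independent of $G$. The auxiliary objective in (F2) is $[\|\mathbf g\|\|w\|-\mathbf g'\cdot w]^+$, where $\|\mathbf g\|^2/K\to\alpha$.

*Existence.* Let

$$Y_k=\sqrt{\alpha\Lambda}\,\zeta_k^{11}+\sqrt{\alpha/v}\;\mathbf g'_k,$$

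which has variance $\tau^2$. On the free inputs set $w_k=Y_k/(\theta\sqrt K)$ if this has the allowed sign and size, and $w_k=0$ otherwise. Up to errors that vanish as $K\to\infty$ and then $L\to\infty$, the law of large numbers gives

$$\sum_{k\in R}w_k^2=\frac{\tau^2}{2\theta}+\frac\varrho2=\frac1{2v},\qquad \frac1{\sqrt K}\sum_{k\in R}|w_k|=J_R,\qquad\frac{\mathbf g'\cdot w}{\sqrt K}=\sqrt{\frac\alpha v},$$

together with (III-4). So this vector lies in $\mathcal U$ and makes the auxiliary objective smaller than $\eta\sqrt K$. By (F2), $\min_{\mathcal U}\|Gw\|\le\eta\sqrt K$ with probability tending to one.

*The norm is not too small.* Let $w\in\mathcal U$ have auxiliary objective at most $2\eta\sqrt K$, and let $t$ be the norm of its free part. We estimate $K^{-1/2}\sum_{\text{free}}Y_kw_k$ from below using (III-4) and the objective, and from above using Dale's law and Cauchy–Schwarz. This gives

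$$\alpha\Lambda+\alpha\sqrt{(t^2+\varrho)/v}-O(\eta)\le t\tau\sqrt\theta .$$

Without the error term, the two sides are equal at $t_*=\tau/\sqrt\theta$. For $t\le t_*$, the right side minus the left has derivative at least $(\theta-\alpha)t_*>0$. Hence $t\ge t_*-O(\eta)$.

Now apply the first inequality of (F2) to the subset of $\mathcal U$ where $t\le t_*-C\eta$. With probability tending to one, the minimizer of $\|Gw\|$ lies outside that subset. Together with the upper bounds defining $\mathcal U$, this gives (III-1) within $O(\eta)$.

*Returning to the true patterns.* Apply Lemma 2 on the deterministic set defined by the sign, size, sum and norm conditions, with the tolerances above. Place the excitatory and inhibitory vectors $A_{\mu k}$ in separate coordinate blocks. Take $H=|x|^2/(1+|x|^2)$, where $x$ is the finite vector of discrepancies in (III-2) and (III-3). We get $E\min H\le O(\eta^2)+o(1)$ for the true patterns.

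Let $\eta\to0$ slowly enough that $L/\sqrt K\to0$. Rescale each type of weight by $1+o(1)$ to make the sums exact. By (F1), this preserves the limits. If the construction fails, use constant weights of each type with the required sums. ∎

*Equalizing the histograms.* The stability proof is simpler if all neurons have the same histogram of targets. Fix a histogram with frequencies within $O(1/p)$ of $\rho$. For each neuron, choose the excess entries of each overrepresented value uniformly at random, and fill them with the missing values in random order. The modified vector $\tilde\xi$ is a uniformly random rearrangement of a fixed vector. With probability $1-o(1/K)$, at most $K^{2/3}$ entries change.

The same weights satisfy (III-2) and (III-3) for $\tilde\xi$. To see this, it suffices to show that

$$d_\mu=\sum_{k\in R}w_k\big[g(\tilde\xi_k^\mu)-g(\xi_k^\mu)\big]$$

satisfies $\operatorname{Av}_\mu d_\mu^2\to0$ in probability. Condition on the original targets. The terms are independent across $k$, with total variance $o(1)$. The conditional mean of the $k$th bracket is a function of $\xi_k^\mu$, depending on $k$, of size $O(K^{-1/3})$. Expand this function in $1$ and the $g_a$, and use (F1). It follows that $d_\mu$ is independent of $\mu$ up to a mean square error $o(1)$. Finally,

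$$\operatorname{Av}_\mu d_\mu=O(\sqrt K/p)-\operatorname{Av}_\mu\sum_{k\in R}w_kg(\xi_k^\mu)\to0,$$

by (III-3) with $\chi=1$.

*The rule.* Each neuron looks only at its own modified targets and those of its inputs. It shuffles the memory labels by a private uniform permutation. By a fixed procedure, it then selects weights that meet the conditions of Lemma 6 for the modified targets, to an accuracy that tends to zero slowly. If there are none, it uses constant weights. The rule is statistically invariant under relabeling of the memories, and it gives Theorem 2(a).

## Appendix IV: Stability analysis

We work on the infinite tree and drop the tildes on the targets, which changes $\Delta^\mu$ by $o(1)$. Here $o(1)$ refers to $K\to\infty$ and is uniform in time. Let memory 1 be retrieved, and let the cue involve memories $1,\dots,d$. Write $\boldsymbol\xi=(\xi^1,\dots,\xi^d)$, whose law is within $O(1/p)$ of $\rho^{\otimes d}$. Symbols without a superscript refer to memory 1.

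*Mean couplings.* Choose the total weights to be

$$W_{QR}=\sqrt K\,u_Qb_R+\frac j2,\qquad b=J(1,\,-1-\epsilon),\qquad u=(1+\epsilon-\epsilon',\,1).$$

Here $J\in\mathcal J$, $j$ is a constant, and $\epsilon'>0$. Both $|\epsilon|$ and $\epsilon'$ are small enough for Lemma 6 to apply. Then $b\cdot u=-J\epsilon'<0$, and

$$\kappa=\frac{u_E+u_I}2\;\frac{b_E+b_I}{b\cdot u}=\Big(1+\frac{\epsilon-\epsilon'}2\Big)\frac\epsilon{\epsilon'}$$

can be given any real value. We fix $\kappa$ and $j$ below. Each neuron's threshold is $\langle\xi\rangle\sum_kw_k-\langle z\rangle$.

*Averages over inputs.* Let $B(\boldsymbol\xi)$ be bounded and centered under $\rho^{\otimes d}$, and let $|\cdot|$ be any norm on this finite-dimensional space. We claim that

$$E\Big(\sum_{k\in R}w_kB(\boldsymbol\xi_k)\Big)^2\le C|B|^2,\qquad E\Big(\sum_{k\in R}w_k^2B(\boldsymbol\xi_k)\Big)^2=o(1),\tag{IV-1}$$

$$E\Big[\sum_{k\in R}w_kB(\boldsymbol\xi_k)\,\Big|\,\boldsymbol\xi_0\Big]=\sum_{a=1}^d\hat z_0^a\,\frac{\langle B\hat\xi^a\rangle}{2\operatorname{Var}\xi}+o(1).\tag{IV-2}$$

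It suffices to take $B=\prod_ag_a(\xi^a)$, where each factor is either centered or equal to one, and at least one is centered. By symmetry we may average over all $d$-tuples of distinct memories. Averaging first over the index of a centered factor and using (F1) gives (IV-1).

For (IV-2), test against $\prod_a\chi_a(\xi_0^a)$. Allowing repeated indices costs $O(\sum|w_k|/p)=o(1)$ and leaves

$$\sum_{k\in R}w_k\prod_a\operatorname{Av}_\mu\chi_a(\xi_0^\mu)g_a(\xi_k^\mu).$$

If one factor is centered, use (III-3); uniform integrability follows from (F1). Otherwise at least two of the averages are $O(K^{-1/3})$ for every $k$, except with superpolynomially small probability. The sum is then $O(K^{-1/6})$, as required.

*Equation for the deviations.* Put $\delta=\nu-\xi$. Two target vectors with the same $\boldsymbol\xi$ differ by a permutation of the other memories. So the law of $\delta$, given a neuron's population $Q$ and its whole target vector, depends only on $(Q,\boldsymbol\xi)$. Let $X_Q(\boldsymbol\xi)$ be its mean, and put $V=E(\delta-X)^2$. Here $E$ includes an average over the two populations. Define

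$$n_Q=\langle X_Q\rangle,\qquad n=\frac{n_E+n_I}2,\qquad m^a=\frac{\langle(X_E+X_I)\hat\xi^a\rangle}{2\operatorname{Var}\xi},\qquad y=\sqrt K\sum_Rb_Rn_R .$$

By (III-2), the mean input to a neuron, relative to threshold, is

$$z+u_Qy+jn+U+\tilde U+o(1)$$

in probability, where

$$U=\sum_R\sum_{k\in R}w_k\big(X_R(\boldsymbol\xi_k)-n_R\big),\qquad\tilde U=\sum_R\sum_{k\in R}w_k\big(\delta_k-X_R(\boldsymbol\xi_k)\big).$$

The weights depend on the input subtrees only through the inputs' target vectors. Given the weights and the targets of the neuron and its inputs, the terms of $\tilde U$ are therefore independent and centered. By (III-1) and (IV-1), its conditional variance is $V/v+o(1)$, and $E\tilde U^4\le CV^2+o(1)$.

The same reasoning shows that the trial-to-trial variance of the input, $\sum w_k^2\nu_k(1-\nu_k)$, equals $\sigma^2+o(1)$ in probability, where $\sigma^2=E[\nu(1-\nu)]/v$. As long as $\sigma\ge1/2$, the Berry–Esseen theorem gives

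$$\dot\delta=-\delta+\Phi\Big(\frac{z+u_Qy+jn+U+\tilde U}{\sigma}\Big)-\Phi(z)+o(1),\tag{IV-3}$$

with the error measured in $L^2$.

*Linearization.* Let $r=|X|+|y|+\sqrt V$ be small. Write $\mathcal R$ for any remainder of size $O(r^2)+o(1)$. Then

$$\sigma=1+\sigma_1+\mathcal R,\qquad\sigma_1=\frac{1-2\langle\xi\rangle}{2v}\,n-\gamma m^1 .$$

Expand (IV-3), take conditional means, and use (IV-1) and (IV-2). With $\mathcal I=jn+\sum_a\hat z^am^a-z\sigma_1$, we find

$$\dot X_Q=-X_Q+\phi\,(u_Qy+\mathcal I)+\mathcal R,$$

and hence

$$\dot y=-y+\sqrt K\big[\langle\phi\rangle(b\cdot u)\,y+(b_E+b_I)\langle\phi\,\mathcal I\rangle+\mathcal R\big].\tag{IV-4}$$

Next multiply (IV-3) by $\delta-X$ and average. Terms that depend only on $(Q,\boldsymbol\xi)$ drop out. The moment bounds on $U$ and $\tilde U$, with Cauchy–Schwarz, give

$$\tfrac12\dot V\le-V+\sqrt V\Big(\sqrt{\tilde\lambda V}+C|X|+\mathcal R\Big),\qquad\tilde\lambda=\frac{\langle\phi^2\rangle}v.\tag{IV-5}$$

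We always have $\tilde\lambda<1$, because $\phi=\operatorname{Cov}(Z,\mathbf 1\{Z>-z\})<\sqrt{\xi(1-\xi)}$.

To eliminate the fast variable $y$, put $X'_Q=X_Q-\phi u_Qy/(\sqrt K\langle\phi\rangle\,b\cdot u)$. Then $X'=X+o(1)$ and

$$\dot X'_Q=-X'_Q+\phi\Big(\mathcal I-u_Q\,\frac{b_E+b_I}{b\cdot u}\,\frac{\langle\phi\,\mathcal I\rangle}{\langle\phi\rangle}\Big)+\mathcal R.\tag{IV-6}$$

The feedback term depends only on $(n,m^1,\dots,m^d)$, so its nonzero eigenvalues are those of the map it induces on these variables. For $a\ge2$, that map multiplies $m^a$ by $\lambda_0$. On $(n,m^1)$ it is

$$(n,m^1)\mapsto\lambda_1(m^1-\sigma_1)\begin{pmatrix}0\\1\end{pmatrix}+(1-\kappa)\langle\phi\,\mathcal I\rangle\,e,\qquad e=\begin{pmatrix}1\\ \langle\phi\hat\xi\rangle/(\langle\phi\rangle\operatorname{Var}\xi)\end{pmatrix}.$$

We need both of its eigenvalues to have real part less than one.

*Choosing $\kappa$ and $j$.* If $(1+\gamma)\lambda_1<1$, take $j=0$ and $\epsilon=\epsilon'$, so that $\kappa=1$. The eigenvalues are then $0$ and $(1+\gamma)\lambda_1$.

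Otherwise $\rho$ is generic. Write the map as $M+e\ell^{\mathsf T}$, where $M$ is its first term. The second entry of $\ell$ is $(1-\kappa)D_1$, and the first contains the term $(1-\kappa)\langle\phi\rangle j$. So every $\ell$ with nonzero second entry is available.

Also $Me=\lambda_1D_2\,(0,1)^{\mathsf T}$. Here $\lambda_1>0$, since it is a positive multiple of the $\phi$-weighted covariance of $\xi$ and $z$. Thus $e$ and $Me$ are linearly independent. The trace and determinant of $M+e\ell^{\mathsf T}$ are

$$\operatorname{tr}M+\ell\cdot e\qquad\text{and}\qquad\det M+\ell\cdot\big((\operatorname{tr}M)\,e-Me\big),$$

so varying $\ell$ gives them any values. The stabilizing $\ell$ therefore form a nonempty open set, and we choose an available one.

*Proof of Theorem 2(b).* The linear part of (IV-6) is now stable, so it contracts some Euclidean norm $|\cdot|_*$ at a rate independent of $K$. For a small constant $\eta$, let

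$$\mathcal L=\max\big(|X'|_*,\ \eta|y|,\ \eta\sqrt V\big).$$

Use (IV-6), (IV-4) or (IV-5), according to which entry attains the maximum. In the last two cases $|X|\le C\mathcal L+o(1)$, which is small compared with $|y|$ or $\sqrt V$, so the restoring term dominates. Hence there are $c,r_0>0$ and $\varepsilon_K\to0$ such that the upper right derivative of $\mathcal L$ is at most $-c\mathcal L$ whenever $\varepsilon_K\le\mathcal L\le r_0$. It follows that

$$\mathcal L(t)\le\max\big(\mathcal L(0)e^{-ct},\ \varepsilon_K\big)\qquad\text{if }\mathcal L(0)<r_0 .$$

A close, balanced cue has $\mathcal L(0)\le C\varepsilon_0+o(1)$. The pattern itself has $\mathcal L(0)=o(1)$. Since $\Delta^\mu\le C\mathcal L+o(1)$, part (b) follows. ∎

*Proof of Theorem 2(d).* Here $u=(1,1)$, $j=0$ and $b_E+b_I<0$. For all values of $y$, Eq. (IV-3) gives

$$\dot y=-y+\sqrt K\Big[(b_E+b_I)\langle\Phi(z+y)-\Phi(z)\rangle+O(|X|+\sqrt V)+o(1)\Big].$$

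Fix a small $y_0>0$. While $|y|\ge y_0$ and $|X|+\sqrt V\le cy_0$, the quantity $|y|$ decreases at speed at least $cy_0\sqrt K$. Initially $|y|\le C\varepsilon_0\sqrt K$. So it reaches $y_0$ within a time $O(\varepsilon_0/y_0)$, and no rate changes by more than that amount meanwhile. If $\varepsilon_0$ is small compared with $y_0^2$, the state then has $\mathcal L<r_0$, and the previous proof applies.

For the background, repeat the argument with $\delta=\nu-\langle\xi\rangle$. The mean input is now $\langle z\rangle+y+U+\tilde U$, and the reference variance is $1+\gamma$. Expand about $y_*=\sqrt{1+\gamma}\,\Phi^{-1}\langle\xi\rangle-\langle z\rangle$. The shift adds a bounded term to (IV-4), which is absorbed into $\sqrt K\,\mathcal R$.

The slope $\phi$ becomes the constant $\Phi'(\Phi^{-1}\langle\xi\rangle)/\sqrt{1+\gamma}$. All inputs that are uniform across neurons then cancel in (IV-6), and each overlap has gain $\lambda_b<1$. Since $(1+\gamma)v=\langle\xi\rangle(1-\langle\xi\rangle)$, the new $\tilde\lambda$ is again less than one. The rest of the proof is unchanged. ∎

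*Almost every $\rho$ is generic.* For fixed probabilities, $D_1$ and $D_2$ are analytic functions of the ordered rate values, which range over a connected set. Let the values cluster at a single rate $\xi$. Then

$$\frac{D_1}{\operatorname{Var}z}\to-z\phi\Big(1-\frac{\phi^2}{\xi(1-\xi)}\Big),\qquad D_2\to-\frac z\phi-\frac{1-2\xi}{2\xi(1-\xi)}.$$

The first limit is nonzero for $\xi\ne1/2$. The second behaves as $1/(2\xi)$ when $\xi\to0$. So neither function vanishes identically, and their zero sets have measure zero.

## Appendix V: Temporal fluctuations

We prove Theorem 2(c). Let the cue be the pattern. By Appendix IV, at every time a neuron's input has mean $z+o(1)$ relative to threshold and variance $1+o(1)$, in probability. Define

$$A(s,t)=\min\big(1,\ E|\operatorname{Cov}(x(s),x(t))|/v\big).$$

The truncation at one changes this quantity by $o(1)$.

As in Appendix IV, the covariance of the input at times $s'$ and $t'$ has magnitude at most $A(s',t')+o(1)$. The two inputs are asymptotically jointly Gaussian. If their correlation is $r$, the Hermite expansion of the step function bounds the covariance of the outputs by $\phi^2|r|+(\xi(1-\xi)-\phi^2)r^2$. Averaging and dividing by $v$ gives

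$$\Psi(|r|)=\tilde\lambda|r|+(1-\tilde\lambda)r^2 .$$

Let $\tau=t-s>0$, and condition on the neuron's last updates before $s$ and $t$. With probability $e^{-\tau}$ there is no update between the two times. If there is none before $s$, then $x(s)$ is the initial state, which is independent of the inputs. Hence, with $T_1,T_2$ independent exponential variables of mean one,

$$A(s,t)\le e^{-\tau}+E\big[\mathbf 1\{T_1<\tau,\ T_2<s\}\,\Psi\big(A(s-T_2,\,t-T_1)\big)\big]+o(1).\tag{V-1}$$

We construct an upper solution. Let $S(\tau)=\min(1,e^{-k(\tau-\tau_0)})$ and $Y=T_2-T_1$. For $\tau\ge\tau_0$ and $0<k\le1/2$,

$$E\,S(\tau+Y)\le\frac{S(\tau)}{1-k^2},\qquad E\big[S(\tau+Y)\big(1-S(\tau+Y)\big)\big]\ge ckS(\tau).$$

The second bound comes from the event $1\le Y\le2$. Since $\Psi(x)=x-(1-\tilde\lambda)x(1-x)$, a small enough $k$ gives

$$E\,\Psi(S(\tau+Y))\le(1-2c')S(\tau)$$

for some $c'>0$. Choose $\tau_0$ so that $e^{-\tau_0}\le c'$.

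Let $\bar A=\min(1,S+\eta)$, where $0<\eta<\min(c'/4,\,1-\tilde\lambda)$. We have $\Psi(\bar A)\le\Psi(S)+\eta(\tilde\lambda+2S+\eta)$. For $\tau\ge\tau_0$ and large $K$, substituting $\bar A$ into the right side of (V-1) therefore gives at most

$$(1-c'+4\eta)S(\tau)+\eta(\tilde\lambda+\eta)+o(1)\le S(\tau)+\eta .$$

For $\tau\le\tau_0$ we have $\bar A=1\ge A$. Since $\Psi$ is increasing and 2-Lipschitz on $[0,1]$, the excess $D(t)=\sup_{s\le t}[A(s,t)-\bar A(t-s)]^+$ satisfies $D(t)\le2\int_0^tD(t')\,dt'$. By Gronwall's inequality, $D=0$. As $\eta$ was arbitrarily small, part (c) follows. ∎

## References

1. Y. Roudi and P. E. Latham, A balanced memory network, *PLoS Comput. Biol.* 3, e141 (2007).
2. A. Compte et al., *J. Neurophysiol.* 90, 3441 (2003).
3. C. van Vreeswijk and H. Sompolinsky, *Science* 274, 1724 (1996); *Neural Comput.* 10, 1321 (1998).
4. C. van Vreeswijk and H. Sompolinsky, in *Methods and Models in Neurophysics*, Elsevier (2005).
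5. A. Renart, R. Moreno-Bote, X.-J. Wang and N. Parga, *Neural Comput.* 19, 1 (2007).
6. P. E. Latham and S. Nirenberg, *Neural Comput.* 16, 1385 (2004).
7. Y. Aviel, D. Horn and M. Abeles, *Neural Comput.* 17, 691 (2005).
8. E. Gardner, *J. Phys. A* 21, 257 (1988).
9. D. J. Amit, C. Campbell and K. Y. M. Wong, *J. Phys. A* 22, 4687 (1989).
10. D. Bollé, R. Kühn and J. van Mourik, *J. Phys. A* 26, 3149 (1993).
11. C. Clopath and N. Brunel, *PLoS Comput. Biol.* 9, e1002919 (2013).
12. F. Schönsberg, Y. Roudi and A. Treves, *Phys. Rev. Lett.* 126, 018301 (2021).
13. U. Cohen and M. Lengyel, arXiv:2507.10383.
14. R. Rubin, L. F. Abbott and H. Sompolinsky, *Proc. Natl. Acad. Sci. USA* 114, E9366 (2017).
15. K. Y. M. Wong and D. Sherrington, *J. Phys. A* 23, 4659 (1990).
16. D. Festa, G. Hennequin and M. Lengyel, *Adv. Neural Inf. Process. Syst.* 27, 2231 (2014).
17. J. MacLaurin and P. Vilanova, arXiv:2412.17273.
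18. B. Derrida, E. Gardner and A. Zippelius, *Europhys. Lett.* 4, 167 (1987).
19. N. Shaham and Y. Burak, arXiv:1508.06944.
20. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
21. K. Joag-Dev and F. Proschan, *Ann. Statist.* 11, 286 (1983).
22. C. Thrampoulidis, S. Oymak and B. Hassibi, arXiv:1408.4837, Eqs. (16) and (21); *Proc. COLT* (2015). The first inequality rests on Gordon's theorem, and the second develops work of Stojnic.
23. D. Haussler, *J. Combin. Theory A* 69, 217 (1995).
24. B. A. Rogozin, *Theory Probab. Appl.* 6, 94 (1961).
25. S. Chatterjee, *Ann. Probab.* 34, 2061 (2006); S. B. Korada and A. Montanari, *IEEE Trans. Inf. Theory* 57, 2440 (2011); Q. Han and Y. Shen, arXiv:2206.07936.
26. R. A. Servedio, *Comput. Complexity* 16, 180 (2007).
27. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique (1980–81).
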